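\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\title{Disclosing Hidden Plans:\\ Explaining Chain-of-Thought Unfaithfulness\\ with Logarithmic Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single undisclosed bit can make the information-theoretic unfaithfulness
$D_1$ of a chain of thought (CoT) grow linearly with its length. Stating that
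bit in advance would remove the dependence. We ask whether a comparable
statement can be found when the hidden influence is unknown. We fix a problem,
assume sampled traces together with the model's next-step probabilities, and
let $N$ be the total size of the conditional probability tables of the
reasoning graph. Suppose that disclosing some unknown variable with $K$ values
would lower $D_1$ to $\OPT$. We give an algorithm that runs in expected time
$N^{O(\log K)}$ and attaches to each trace a plan of $O(\log K\log N)$ bits,
after which $D_1$ is $O(\OPT+\log K\log N)$ in expectation. The traces are not
edited, so accuracy is unchanged. No separation, rank, or identifiability
condition is needed. The graph may also be chosen from a family of candidates,
all counted in $N$, at the cost of a logarithmic factor in its in-degree.
The same algorithm agnostically fits mixtures of Bayesian networks, with this
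error and $N^{O(\log K)}$ components. Conversely, for some $c>0$, no
quasi-polynomial algorithm can replace $\log N$ by $(\log N)^c$ in both bounds
unless NP has randomized quasi-polynomial algorithms. The results are
theoretical: they are informative when steps and supports are small, and their
constants are large.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A chain of thought (CoT) presents each step as following from a few earlier
ones. The model that wrote it may also have been steered by something it never
mentions, such as a hint or an answer chosen in advance
\citep{turpin,chenhints}. \citet{liu} measure the discrepancy by a quantity
$D_1$, the information that steps receive from their history beyond their
semantic supports. They find that a concealed outline raises their global
unfaithfulness score, and that their faithfulness-aware fine-tuning lowers it
only slightly. They leave open how to improve faithfulness more effectively,
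and they note that their framework needs a strong language model to extract
the graph.

For a given graph, the population value of $D_1$ depends only on the
distribution of traces. It cannot fall while that distribution stays the same,
unless the model says more. If $n$ logically unrelated steps all reflect one
fair hidden bit, then $D_1=(n-1)\ln2$, and announcing the bit makes it zero.
We call such an announcement a \emph{plan}. This suggests a general question:
Whenever a short plan would explain a model's unfaithfulness, can we find one
that is nearly as good, without knowing what the model is hiding?

Two established approaches fall short. One is to quote a few steps in advance,
as in the pinning lemma \citep{montanari,rt}. This needs no assumptions, but
its cost can be $\Omega(\sqrt n)$ for a single hidden bit
(Proposition~\ref{prop:quote}). The other is to learn the traces as a mixture
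of Bayesian networks. That is well understood when the graph has no edges. For
other graphs, the guarantees we know of require structural and nondegeneracy
conditions. The obstacle is that a trace visits only one context per step, so
two traces with the same hidden value may share no informative context.
Grouping traces consistently is at least as hard as graph coloring.

We get around this obstacle by allowing the plan to be longer than the best
one by a logarithmic factor. Throughout, the problem is fixed, next-step
probabilities are available along sampled traces, and $N$ is the total size of
the conditional probability tables. Our contributions are the following.
\begin{itemize}
\item We give an algorithm that competes with every hidden variable taking $K$
values. In expected time $N^{O(\log K)}$ it finds a plan of
$O(\log K\log N)$ bits whose expected remaining unfaithfulness is
$O(\OPT+\log K\log N)$. It leaves the traces, and hence the accuracy, as they
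were.
\item We remove the need for a supplied graph. The algorithm can search over
all supports of a given size, with $N$ counting all of them, and returns
supports that are larger by a logarithmic factor. It also handles hidden
variables that switch among $G$ graphs, with $G\log K$ in place of $\log K$.
\item We show that an overhead of $(\log N)^{\Omega(1)}$ is necessary for
quasi-polynomial algorithms, unless NP has randomized quasi-polynomial
algorithms.
\end{itemize}

\begin{table}[t]
\centering
\caption{\footnotesize Methods that explain dependence by a latent variable.
The mixture methods estimate the model to arbitrary accuracy under their
assumptions. Our guarantee has an additive logarithmic term.}
\label{tab:related}
\vspace{4pt}
\scriptsize
\begin{tabular}{lccccc}
\toprule
& \textbf{Any graph of} & \textbf{No separation or} & \textbf{Need not be}
& \textbf{Error $O(\log n)$} & \textbf{Samples}\\
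\textbf{Method} & \textbf{small in-degree} & \textbf{rank condition}
& \textbf{an exact mixture} & \textbf{for fixed $K$} & \textbf{suffice}\\
\midrule
Quoting steps (pinning) & $\checkmark$ & $\checkmark$ & $\checkmark$ & & $\checkmark$\\
\citet{fos} & & $\checkmark$ & & $\checkmark$ & $\checkmark$\\
\citet{anandkumar} & & & & $\checkmark$ & $\checkmark$\\
\citet{gordon} & & & & $\checkmark$ & $\checkmark$\\
\midrule
\textbf{This paper} & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & \\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

Table~\ref{tab:related} compares the closest methods, and
Appendix~\ref{app:credit} credits the ideas used in the proofs.

Work on CoT faithfulness often plants a known influence and checks whether the
trace mentions it \citep{turpin,chenhints}. Information-theoretic treatments
define scores and training objectives \citep{anwar,jia,liu}. Planning tokens,
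obtained by clustering or latent-variable models, have been inserted into
traces to improve accuracy \citep{wang}. None of these provides a disclosure
that is guaranteed to compete with an unknown influence. We take the score
$D_1$ from \citet{liu} and prove such a guarantee.

When the graph has no edges, the least information in a plan with $D_1=0$ is
the multivariate form of Wyner's common information \citep{wyner}.
\citet{corex} search for latent variables that minimize the remaining total
correlation, and \citet{austin} relates approximate decompositions to dual
total correlation. Mixtures of a constant number of product distributions can
be learned from samples in polynomial time \citep{fos,chenmoitra}.
\citet{anandkumar} learn mixtures of trees under rank and sparsity conditions,
and \citet{gordon} identify mixtures on a known bounded-degree graph under a
separation condition. \citet{cheng} learn a single network from corrupted
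samples under conditions on its probability tables. We use stronger access to
the model and obtain a coarser approximation. In return, we place no condition
on the tables or the hidden variable.

\section{A Framework for Disclosed Plans}
\label{sec:framework}

\subsection{Notation and Candidate Graphs}

\paragraph{Notation.}
We fix a problem $q$ and suppress it. A trace is
$\tau=(a_1,\ldots,a_n)\in\Sigma^n$, where $|\Sigma|\ge2$ and the last step is
the answer. Capital letters denote random steps, and $a_S=(a_j)_{j\in S}$.
Entropy $\Ent$ and information are measured in nats.

Traces are drawn from a distribution $p$. Each comes with the vectors
$g(\cdot\mid a_{<i})$, $i\le n$, of an autoregressive model $g$, and we put
\[
\varepsilon:=\KL(p\,\|\,g)<\infty .
\]
If the traces are the model's own samples, then $\varepsilon=0$. If they are
its correct samples, as in rejection sampling fine-tuning, then
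$\varepsilon=\ln(1/\text{accuracy})$.

\begin{definition}[Candidate graphs]
A \emph{graph} is a tuple $H=(\sigma_1,\ldots,\sigma_n)$ of supports
$\sigma_i\subseteq\{1,\ldots,i-1\}$. A distribution $r$ is a \emph{faithful
reasoner} for $H$ if $r(\tau)=\prod_i r_i(a_i\mid a_{\sigma_i})$. For each step
we are given a nonempty family $\cS_i$ of supports, and $H$ is a
\emph{candidate} if $\sigma_i\in\cS_i$ for all $i$. An \emph{address} is a
tuple $(i,S,x,b)$ with $S\in\cS_i$, $x\in\Sigma^S$, and $b\in\Sigma$. We write
$N$ for the number of addresses, so $N\ge n|\Sigma|\ge2$.
\end{definition}

An extracted semantic graph corresponds to $\cS_i=\{\sigma_i\}$. If its
in-degree is $d$, then $N\le n|\Sigma|^{d+1}$. Without an extractor we may let
$\cS_i$ contain all supports of size at most $d$, and then
$N\le(n|\Sigma|)^{d+1}$.

\subsection{Plans and Remaining Unfaithfulness}

\begin{definition}[Plan]
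A \emph{plan} is a finite random variable $Z$, jointly distributed with
$\tau\sim p$, together with a graph $H^z=(\sigma_i^z)_i$ for each value $z$.
Its \emph{remaining unfaithfulness} is
\[
D_1(Z):=\sum_{i=1}^n I\bigl(A_i;A_{<i}\,\big|\,A_{\sigma_i^Z},Z\bigr).
\]
For $1\le G\le K$, let $\OPT_{K,G}$ be the infimum of $D_1(Z)$ over plans with
at most $K$ values that use at most $G$ distinct graphs, all of them
candidates.
\end{definition}

A constant plan recovers the population quantity $D_1$ of \citet{liu}. In
general, $D_1(Z)$ is that quantity for the trace in which $Z$ is written first
and added to every support. The variable $Z$ can be a hint, a choice of
strategy, or the whole content of a short private scratchpad.

\paragraph{Two consequences of the chain rule.}
If each $r^z$ is a faithful reasoner for $H^z$, then
\begin{equation}
\label{eq:variational}
D_1(Z)\le\E\ln\frac{p(\tau\mid Z)}{r^Z(\tau)} .
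\end{equation}
The difference is
$\sum_i\E\,\KL\bigl(p(A_i\mid A_{\sigma_i^Z},Z)\,\|\,r_i^Z(\cdot\mid A_{\sigma_i^Z})\bigr)$,
so equality holds when $r_i^z$ is this conditional law. We call that choice the
\emph{projection} of $p(\cdot\mid z)$.

Next, let $M$ be a plan and let $Z$ be any variable with at most $K$ values.
Then
\begin{equation}
\label{eq:influence}
\sum_i I\bigl(A_i;Z\mid A_{\sigma_i^M},M\bigr)
\le\sum_i I\bigl(A_i;A_{<i},Z\mid A_{\sigma_i^M},M\bigr)
= D_1(M)+I(Z;\tau\mid M)\le D_1(M)+\ln K .
\end{equation}
The left side is the total information about $Z$ in the steps beyond their
supports and the plan. Thus a plan with small $D_1(M)$ accounts for most of the
influence of every such variable at once.

\subsection{Finding Plans from Next-Step Probabilities}
\label{sec:algorithm}

The algorithm rests on a dichotomy. For any batch of traces, either one
reasoner approximately reproduces the probabilities on half of the batch, or
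there is a way to sample one probability from each trace that no fixed reasoner
can predict. In the second case, the reasoner belonging to the trace's hidden
value does predict it, provided the hidden variable explains most of the batch.
The sampled probability then carries a constant amount of information about the
hidden value. This can happen only $O(\log K)$ times on average.

The inputs are the families $\cS_i$, the integers $K$ and $G$, and the sample.
Appendix~\ref{app:definitions} fixes the parameters $h,d_*,J,R,Q,s$.

\paragraph{Tables and their loss.}
Let $\Gamma:=\{(j/N)^2:j=1,\ldots,N\}$. For $y\in[0,1]$, let $\overline y$ be
the least element of $\Gamma$ that is at least $y$. An \emph{item} is a pair
$e=(i,b)$ with $i\le n$ and $b\in\Sigma$. For a trace $\tau$, put
$y_{\tau,e}:=\overline{g(b\mid a_{<i})}$ and $f_{\tau,e}:=\one[a_i=b]$. The loss
of a guess $t\in\Gamma$ is
\[
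\ell_{\tau,e}(t):=\bigl(\sqrt{y_{\tau,e}}-\sqrt t\bigr)^2
+f_{\tau,e}\,\kappa(y_{\tau,e}/t),
\qquad
\kappa(x):=\#\{j\in\mathbb Z_{\ge1}:x>4^j\}.
\]

A \emph{table} $T$ consists of a candidate graph and a value in $\Gamma$ for
each address of that graph. Its guess for item $(i,b)$ on $\tau$ is its value
at $(i,\sigma_i,a_{\sigma_i},b)$. An \emph{ensemble} is a tuple of $h$ tables,
and its guess is the median of theirs. For a table or ensemble $T$, write
$\ell_{\tau,e}(T)$ for the loss of its guess and
$\Lambda(\tau,T):=\sum_e\ell_{\tau,e}(T)$. Normalizing its guesses over $b$
gives a faithful reasoner $r_T$. For an ensemble, each support of $r_T$ is a
union of at most $h$ candidate supports.

\paragraph{A game on a batch.}
A \emph{batch} $\cB$ is a nonempty sub-multiset of the sample, and $\E_\cB$
denotes its average. A \emph{budget} $v$ assigns to each $\tau\in\cB$ a
probability vector $(v_{\tau,e})_e$ on the items. For a scale $L\ge1$, define
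\begin{equation}
\label{eq:game}
\val(\cB,L):=\max_{v}\ \min_{\text{tables }T}\
\E_\cB\sum_e\min\bigl\{v_{\tau,e},\,\ell_{\tau,e}(T)/L\bigr\}.
\end{equation}
This is a linear program of polynomial size. If $\val(\cB,L)<1/16$, we call
$\cB$ a \emph{leaf}. Lemma~\ref{lem:leaf} then supplies an ensemble whose loss
is at most $L$ on at least half of $\cB$.

\paragraph{Splitting on pins.}
Otherwise take an optimal budget $v$. Round each entry up to a multiple of
$1/N$. The entries of each trace now sum to at most $2$, since there are at
most $N$ items. Increase the first entry until they sum to exactly $2$, and call
the result $\lambda_{\tau,e}$.

A \emph{pin} $\pi$ specifies an item $e=(i,b)$, addresses $(i,S_l,x_l,b)$ for
$l=1,\ldots,G$, and values $y\in\Gamma$, $f\in\{0,1\}$, and
$\lambda\in\{1/N,2/N,\ldots,2\}$. There are at most $4N^{G+2}$ pins. The
children of $\cB$ are the nonempty batches
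\[
\cB_\pi:=\bigl\{\tau\in\cB:\ a_{S_l}=x_l\text{ for all }l,\quad
(y_{\tau,e},f_{\tau,e},\lambda_{\tau,e})=(y,f,\lambda)\bigr\}.
\]
Children may overlap. We recurse with the same $L$ and stop processing a branch
when it reaches depth $d_*$. This defines the \emph{tree} of $(\cB,L)$.

\paragraph{Assembling the plan.}
Draw $s$ traces. For each $L\in\{1,2,4,\ldots,2^{J-1}\}$, start from the whole
sample and repeat the following $R$ times, or until no trace remains. Build the
tree of the remaining traces, record the ensembles of its leaves, and delete
every trace on which one of these ensembles has loss at most $L$. Let $\cL$
consist of all recorded ensembles and one arbitrary ensemble. The plan of a
trace is
\[
M(\tau):=\arg\max_{T\in\cL}r_T(\tau),
\]
with ties broken in a fixed order, and its graph is the graph of $r_{M(\tau)}$.
Once $\cL$ has been built, assigning plans requires no further access to $g$.

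\section{Does the Plan Explain the Hidden Dependence?}
\label{sec:guarantee}

\subsection{What If the Graph Is Supplied?}

Suppose $\cS_i=\{\sigma_i\}$ and $G=1$. Every reasoner in the list then uses the
supplied graph. For $K\ge2$, Theorem~\ref{thm:main} in
Appendix~\ref{app:main} shows that the algorithm runs in expected time
$N^{O(\log K)}$ and that
\begin{equation}
\label{eq:headline}
\ln|\cL|=O(\log K\log N),
\qquad
\E\,D_1(M)=O\bigl(\OPT_{K,1}+\varepsilon+\log K\log N\bigr).
\end{equation}

\paragraph{Faithfulness.}
Fix $K$, $|\Sigma|$, and the in-degree, and let $\varepsilon=O(1)$. If a hidden
variable with $K$ values accounts for all the unfaithfulness, then polynomial
time suffices to bring $D_1$ from as much as $\Theta(n)$ down to $O(\log n)$.
If it accounts for only part, the remainder is kept within a constant factor,
up to the same additive term.

\paragraph{Accuracy and efficiency.}
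The annotated trace $(M,\tau)$ has the same steps and answer as $\tau$. The
total predictive information $D=\sum_iI(A_i;A_{<i})$ grows by
$I(M;\tau)=\Ent(M)\le\ln|\cL|$. The population unfaithfulness ratio therefore
changes from $D_1/D$ to $D_1(M)/(D+\Ent(M))$. We may also give off-path steps
empty supports. The theorem then controls unfaithful and off-path dependence
together, namely $D_1+D_{2,\not\to Y}$ in the notation of \citet{liu}.

\subsection{What If There Is No Extractor?}

Let $\cS_i$ contain all supports of size at most $d$. The benchmark now chooses
its graphs as well as its hidden variable. Theorem~\ref{thm:main} gives
\eqref{eq:headline} with $G\log K$ in place of $\log K$ and $\OPT_{K,G}$ in
place of $\OPT_{K,1}$. The returned graphs have in-degree
$O(d\log(n|\Sigma|))$. For fixed $K$ and $d$ the time is polynomial, even if
every hidden value has a different graph. Supports found this way describe the
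model's behavior and need not be logical justifications. If every candidate
support suffices to derive its step, then so does every returned support,
although it need not be minimal.

The theorem also has a consequence for density estimation. Suppose
$\KL(p\,\|\sum_{z\le K}w_zr^z)\le\delta$, where the $r^z$ are Bayesian networks
on at most $G$ candidate graphs. Draw $Z$ from the mixture's posterior given
$\tau\sim p$. The joint law of $(Z,\tau)$ is within divergence $\delta$ of
$w_zr^z(\tau)$, so \eqref{eq:variational} gives $\OPT_{K,G}\le\delta$. By
Theorem~\ref{thm:main}, the uniform mixture of the returned reasoners has
expected divergence $O(\delta+\varepsilon+G\log K\log N)$ from $p$. In this
sense, a good next-step predictor for a mixture can be converted into an
explicit, larger mixture.

\section{What Limits the Length of a Plan?}
\label{sec:limits}

\paragraph{Computation.}
Theorem~\ref{thm:hard} in Appendix~\ref{app:hard} shows that deciding whether
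some plan with three values removes all unfaithfulness is NP-hard, even for a
supplied graph of in-degree one. It also shows that the overhead in
\eqref{eq:headline} cannot be made constant. For some $c>0$, achieving
$\Ent(M)+D_1(M)\le(\ln K)(\ln N)^c$ in quasi-polynomial time whenever
$\OPT_{K,1}=0$ would give randomized quasi-polynomial algorithms for NP.

\paragraph{Quoting steps.}
A natural plan quotes the steps at a fixed set of positions.
Proposition~\ref{prop:quote} in Appendix~\ref{app:quote} gives a reasoner with
one hidden bit for which every such plan has
$\Ent(M)+D_1(M)=\Omega(\sqrt n)$. Each step there is influenced so weakly that
its value reveals little. Pins use the probability of a step, which can reveal
a constant amount of information even in this situation.

\section{Conclusion and Discussion}

Unfaithfulness that a small hidden variable can explain can also be explained,
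up to a constant factor and a logarithmic term, by a plan computed from the
model's probabilities. The plan costs no accuracy, and it can be found without
identifying the hidden variable.

The result has several limitations. It concerns the population score for a
fixed problem, and its running time is polynomial only when $K$ is constant and
the tables are of polynomial size. Free-text steps would first have to be
mapped to a small alphabet. The constants, including the one in the exponent,
are far too large for direct use, and we report no experiments. A plan names an
explicit faithful reasoner, but it need not have a natural-language meaning,
and it says nothing about information carried inside the supports. We do not
know whether samples alone suffice, or whether $\log N$ is the exact overhead.

\begin{thebibliography}{99}
\small

\bibitem[Anandkumar et~al.(2012)]{anandkumar}
A.~Anandkumar, D.~Hsu, F.~Huang, and S.~Kakade.
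Learning mixtures of tree graphical models. In \emph{NeurIPS}, 2012.

\bibitem[Anwar et~al.(2026)]{anwar}
U.~Anwar, T.~Bakker, D.~Kianfar, C.~Pinneri, and C.~Louizos.
Analyzing and improving chain-of-thought monitorability through information
theory. arXiv:2602.18297, 2026.

\bibitem[Austin(2020)]{austin}
T.~Austin. Multi-variate correlation and mixtures of product measures.
\emph{Kybernetika}, 56(3), 2020.

\bibitem[Barron and Cover(1991)]{barron}
A.~Barron and T.~Cover. Minimum complexity density estimation.
\emph{IEEE Transactions on Information Theory}, 37(4), 1991.

\bibitem[Chen et~al.(2025a)]{coverage}
F.~Chen, A.~Huang, N.~Golowich, S.~Malladi, A.~Block, J.~Ash,
A.~Krishnamurthy, and D.~Foster. The coverage principle: How pre-training
enables post-training. arXiv:2510.15020, 2025.

\bibitem[Chen et~al.(2025b)]{chenhints}
Y.~Chen, J.~Benton, A.~Radhakrishnan, et~al.
Reasoning models don't always say what they think. arXiv:2505.05410, 2025.

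\bibitem[Chen and Moitra(2019)]{chenmoitra}
S.~Chen and A.~Moitra. Beyond the low-degree algorithm: Mixtures of subcubes
and their applications. In \emph{STOC}, 2019.

\bibitem[Cheng et~al.(2018)]{cheng}
Y.~Cheng, I.~Diakonikolas, D.~Kane, and A.~Stewart.
Robust learning of fixed-structure Bayesian networks. In \emph{NeurIPS}, 2018.

\bibitem[Ehrenfeucht and Haussler(1989)]{eh}
A.~Ehrenfeucht and D.~Haussler. Learning decision trees from random examples.
\emph{Information and Computation}, 82(3), 1989.

\bibitem[Feldman et~al.(2008)]{fos}
J.~Feldman, R.~O'Donnell, and R.~Servedio. Learning mixtures of product
distributions over discrete domains. \emph{SIAM Journal on Computing}, 37(5),
2008.

\bibitem[Gordon et~al.(2023)]{gordon}
S.~Gordon, B.~Mazaheri, Y.~Rabani, and L.~Schulman. Causal inference despite
limited global confounding via mixture models. In \emph{CLeaR}, 2023.

\bibitem[Hochbaum(1982)]{hochbaum}
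D.~Hochbaum. Approximation algorithms for the set covering and vertex cover
problems. \emph{SIAM Journal on Computing}, 11(3), 1982.

\bibitem[Impagliazzo(1995)]{impagliazzo}
R.~Impagliazzo. Hard-core distributions for somewhat hard problems.
In \emph{FOCS}, 1995.

\bibitem[Jia et~al.(2026)]{jia}
J.~Jia, J.~Benton, and E.~Easley. Faithfulness as information flow: Evaluating
and training faithful chain-of-thought reasoning. arXiv:2605.24286, 2026.

\bibitem[Khot(2001)]{khot}
S.~Khot. Improved inapproximability results for MaxClique, chromatic number
and approximate graph coloring. In \emph{FOCS}, 2001.

\bibitem[Liu et~al.(2026)]{liu}
C.~Liu, Q.~Zhang, and Q.~Lei. Reasoning in two dimensions: Quantifying
chain-of-thought faithfulness and efficiency. arXiv:2611.27100, 2026.

\bibitem[Montanari(2008)]{montanari}
A.~Montanari. Estimating random variables from random sparse observations.
\emph{European Transactions on Telecommunications}, 19(4), 2008.

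\bibitem[Raghavendra and Tan(2012)]{rt}
P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality
constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem[Rohatgi et~al.(2025)]{rohatgi}
D.~Rohatgi, A.~Block, A.~Huang, A.~Krishnamurthy, and D.~Foster.
Computational-statistical tradeoffs at the next-token prediction barrier:
Autoregressive and imitation learning under misspecification.
arXiv:2502.12465, 2025.

\bibitem[Turpin et~al.(2023)]{turpin}
M.~Turpin, J.~Michael, E.~Perez, and S.~Bowman. Language models don't always
say what they think: Unfaithful explanations in chain-of-thought prompting.
In \emph{NeurIPS}, 2023.

\bibitem[Ver~Steeg and Galstyan(2014)]{corex}
G.~Ver~Steeg and A.~Galstyan. Discovering structure in high-dimensional data
through correlation explanation. In \emph{NeurIPS}, 2014.

\bibitem[Wang et~al.(2024)]{wang}
X.~Wang, L.~Caccia, O.~Ostapenko, X.~Yuan, W.~Y.~Wang, and A.~Sordoni.
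Guiding language model reasoning with planning tokens. In \emph{COLM}, 2024.

\bibitem[Wyner(1975)]{wyner}
A.~Wyner. The common information of two dependent random variables.
\emph{IEEE Transactions on Information Theory}, 21(2), 1975.

\bibitem[Yannakakis(1991)]{yannakakis}
M.~Yannakakis. Expressing combinatorial optimization problems by linear
programs. \emph{Journal of Computer and System Sciences}, 43(3), 1991.

\bibitem[Zuckerman(2007)]{zuckerman}
D.~Zuckerman. Linear degree extractors and the inapproximability of Max Clique
and Chromatic Number. \emph{Theory of Computing}, 3, 2007.

\end{thebibliography}

\appendix

\section{Supplementary Definitions}
\label{app:definitions}

\begin{definition}[Parameters]
Let $h$ be the least odd integer that is at least $8\ln(8n|\Sigma|)$, and put
\[
d_*:=\lceil2^{13}\ln K\rceil,\quad
J:=\lceil2\log_2N\rceil,\quad
R:=\lceil8\ln N\rceil,\quad
Q:=1+JR\,(4N^{G+2})^{d_*},\quad
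s:=N^6hQ .
\]
\end{definition}

\begin{definition}[Linear program for \eqref{eq:game}]
\label{def:lp}
The variables are a budget $v$ and free real numbers $c_{\tau,e,t}$, $\xi_u$,
and $\zeta_i$. Maximize $\sum_i\zeta_i$ subject to
$c_{\tau,e,t}\le v_{\tau,e}$ and $c_{\tau,e,t}\le\ell_{\tau,e}(t)/L$ for all
$\tau,e,t$, and to
\begin{align}
\xi_u&\le\E_\cB\bigl[\one[a_S=x]\,c_{\tau,(i,b),t}\bigr]
&&\text{for every address }u=(i,S,x,b)\text{ and }t\in\Gamma,
\label{eq:lp1}\\
\zeta_i&\le\sum\nolimits_{x,b}\xi_{(i,S,x,b)}
&&\text{for every }i\text{ and }S\in\cS_i.
\label{eq:lp2}
\end{align}
\end{definition}

For fixed $v$, constraint \eqref{eq:lp1} takes the minimum over the value at an
address, and \eqref{eq:lp2} takes the minimum over the support of a step. These
choices can be made independently in a table, so the optimum is
$\val(\cB,L)$.

\section{Sources of the Techniques}
\label{app:credit}

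Charging successive observations to the entropy of a hidden variable is the
idea behind pinning \citep{montanari,rt}. The pattern of logarithmically many
rounds, each naming one of polynomially many objects, appears in the clique
versus independent set protocol of \citet{yannakakis} and the decision-tree
learner of \citet{eh}. The alternative between a hard distribution and a good
majority is that of the hard-core lemma \citep{impagliazzo}, and our rounding
resembles the rounding of the vertex cover program \citep{hochbaum}.
Lemma~\ref{lem:likelihood} is a description-length argument in the style of
\citet{barron}. \citet{rohatgi} and \citet{coverage} also study access to a
teacher's next-step probabilities. The step specific to this paper is to use the
optimal budget in \eqref{eq:game} as the distribution of a pin, which yields
constant information per round without any separation assumption.

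\section{Proofs}

\subsection{Formal Statement and Proof for the Disclosure Algorithm}
\label{app:main}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that the following holds for all
candidate families, all $p$ and $g$ with $\varepsilon=\KL(p\|g)<\infty$, and all
integers $K\ge2$ and $1\le G\le K$. Given independent traces from $p$ with the
next-step probabilities of $g$ along them, the algorithm of
Section~\ref{sec:algorithm} uses $N^{O(G\log K)}$ samples and expected time. It
returns at most $Q=N^{O(G\log K)}$ faithful reasoners. In each of them, the
support of step $i$ is a union of at most $h=O(\log(n|\Sigma|))$ members of
$\cS_i$. Let $\bar r$ be their uniform mixture. Then $\Ent(M)\le\ln Q$, and
\[
\max\bigl\{\E\,D_1(M),\ \E\,\KL(p\,\|\,\bar r)\bigr\}
\le C\bigl(\OPT_{K,G}+\varepsilon+G\ln K\ln N\bigr),
\]
where the expectations are over the sample and the algorithm's randomness.
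\end{theorem}

Lemmas~\ref{lem:tables} and~\ref{lem:likelihood} translate between information
and the loss $\Lambda$. Lemmas~\ref{lem:leaf}--\ref{lem:tree} analyze one tree.
We use three elementary facts.
\begin{enumerate}
\item[(F1)] We have $0\le\sqrt{\overline y}-\sqrt y\le1/N$. Also
$\kappa(\overline y/\overline t)\le\kappa(y/t)$ for $t>0$. Indeed, if
$y\le4^jt$, then $N\sqrt y$ is at most the positive integer
$2^jN\sqrt{\overline t}$, so $\overline y\le4^j\overline t$.
\item[(F2)] The function $\ell_{\tau,e}$ is nonincreasing up to $y_{\tau,e}$
and nondecreasing after it. Its sublevel sets are therefore intervals of
$\Gamma$.
\item[(F3)] We have $\ell_{\tau,e}\le1+\log_2N\le N$, and hence
$0\le\Lambda\le N^2$.
\end{enumerate}

\begin{lemma}
\label{lem:tables}
Let $Z$ be a plan with candidate graphs $H^z$. There are tables $T^z$ on $H^z$
with
\[
\E\,\Lambda(\tau,T^Z)\le10\bigl(I(Z;\tau)+\varepsilon+D_1(Z)\bigr)+1 .
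\]
\end{lemma}

\begin{proof}
Let $r^z$ be the projection of $p(\cdot\mid z)$, and let $T^z$ round its
conditional probabilities up to $\Gamma$. Fix a step $i$ and a value of
$(A_{<i},Z)$ of positive probability. Write $P$ for the conditional law of
$A_i$, and write $g$ and $r$ for the corresponding next-step vectors of $g$ and
$r^Z$. Put $k_i:=\KL(P\|g)+\KL(P\|r)$. The chain rule gives
\[
\sum_i\E k_i
=\E\ln\frac{p(\tau\mid Z)}{g(\tau)}+\E\ln\frac{p(\tau\mid Z)}{r^Z(\tau)}
=I(Z;\tau)+\varepsilon+D_1(Z).
\]

Since $\|\sqrt P-\sqrt{P'}\|_2^2\le\KL(P\|P')$, we have
$\|\sqrt g-\sqrt r\|_2^2\le2k_i$. By (F1), the squared terms of the loss at step
$i$ sum to at most $4k_i+2|\Sigma|/N^2$.

For the remaining term, draw $a\sim P$ and put $\alpha:=g_a/P_a$ and
$\beta:=P_a/r_a$. Since $\kappa(x)\le\one[x>4]\log_4x$,
\[
\kappa(\alpha\beta)\le\one[\alpha>2]\log_2\alpha+\one[\beta>2]\log_2\beta .
\]
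For $x\ge2$ we have $x-1\ge\log_2x$ and $1-1/x\le\frac12\log_2x$. Thus
$x-1-\ln x$ and $\ln x-1+1/x$ are both at least $\frac16\log_2x$ for $x\ge2$,
and they are nonnegative for all $x>0$. Using $\E_P\alpha\le1$ and
$\E_P(1/\beta)\le1$, we obtain
\[
\E_P\,\kappa(\alpha\beta)
\le6\,\E_P[\alpha-1-\ln\alpha]+6\,\E_P[\ln\beta-1+1/\beta]\le6k_i .
\]
By (F1), rounding does not increase this term. Sum over $i$ and use
$2n|\Sigma|/N^2\le1$.
\end{proof}

\begin{lemma}
\label{lem:likelihood}
For every nonempty list $\cL$ of ensembles,
\[
\E_p\ln\frac{p(\tau)}{\max_{T\in\cL}r_T(\tau)}
\le18\,\E_p\min_{T\in\cL}\Lambda(\tau,T)+\ln|\cL|+2\varepsilon+9 .
\]
\end{lemma}

\begin{proof}
For $x\ge0$ and $t>0$,
\begin{equation}
\label{eq:pointwise}
x\min\{x/t,4\}\le2x-t+9(\sqrt x-\sqrt t)^2 .
\end{equation}
If $x\le4t$, this follows from
$x^2/t-2x+t=(\sqrt x-\sqrt t)^2(1+\sqrt{x/t})^2$. If $x>4t$, it follows from
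$2x+t\le9x/4\le9(\sqrt x-\sqrt t)^2$.

Fix $T$, a step $i$, and a prefix. Let $g$, $y$, and $t$ be the vectors of
next-step probabilities, rounded probabilities, and guesses, and put
$m:=\sum_bt_b$. The quantity
\[
W_T(\tau):=\frac{g(\tau)}{r_T(\tau)}\,e^{-18\Lambda(\tau,T)}
\]
is a product over steps. Since $x\le4^{\kappa(x)}\min\{x,4\}$ and
$g_a\le y_a$, its factor at step $i$, when $A_i=a$, is at most
\[
m\,\min\{g_a/t_a,4\}\,\exp\bigl(-18\|\sqrt y-\sqrt t\|_2^2\bigr).
\]
By \eqref{eq:pointwise}, together with $m\le e^{m-1}$ and $1+x\le e^x$,
\[
m\sum_ag_a\min\{g_a/t_a,4\}
\le m\bigl(2-m+9\|\sqrt g-\sqrt t\|_2^2\bigr)
\le\exp\bigl(9\|\sqrt g-\sqrt t\|_2^2\bigr).
\]
By (F1), $\|\sqrt g-\sqrt t\|_2^2\le2\|\sqrt y-\sqrt t\|_2^2+2|\Sigma|/N^2$. Each
factor therefore has conditional mean at most $\exp(18|\Sigma|/N^2)$ under $g$,
and so $\E_gW_T\le e^9$.

Put $W:=\sum_{T\in\cL}W_T$. Jensen's inequality gives
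$\E_p\ln(Wg/p)\le\ln\E_gW$, that is,
$\E_p\ln W\le\varepsilon+\ln|\cL|+9$. For every $T\in\cL$,
\[
\ln\frac{p(\tau)}{r_T(\tau)}\le\ln\frac{p(\tau)}{g(\tau)}+\ln W(\tau)+18\Lambda(\tau,T).
\]
Minimize over $T$ and take expectations under $p$.
\end{proof}

\begin{lemma}
\label{lem:leaf}
If $\val(\cB,L)<1/16$, then in expected polynomial time one can find an
ensemble with loss at most $L$ on at least half of $\cB$.
\end{lemma}

\begin{proof}
Let $w_u(t)\ge0$ and $w_i(S)\ge0$ be optimal dual multipliers for
\eqref{eq:lp1} and \eqref{eq:lp2}. Because $\zeta_i$ and $\xi_u$ are free, we
have $\sum_Sw_i(S)=1$, and $\sum_tw_u(t)=w_i(S)$ for $u=(i,S,x,b)$. Define a
random table $T$ by drawing the support $S$ of step $i$ from $w_i$ and the value
at each of its addresses $u$ from $w_u/w_i(S)$. Strong duality, applied to these
two families of constraints, gives
\[
\val(\cB,L)=\max_v\ \E_\cB\sum_e\E_T\min\{v_{\tau,e},\ell_{\tau,e}(T)/L\}.
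\]

Let $\theta_{\tau,e}$ be the least number with
$\Pr_T[\ell_{\tau,e}(T)\le\theta_{\tau,e}]\ge3/4$. By minimality,
$\ell_{\tau,e}(T)\ge\theta_{\tau,e}$ with probability at least $1/4$. Choose
$v_{\tau,e}$ proportional to $\theta_{\tau,e}$, or arbitrarily if these all
vanish. Then
\[
\frac1{16}>\val(\cB,L)\ge\frac14\,\E_\cB\min\Bigl\{1,\sum\nolimits_e\theta_{\tau,e}/L\Bigr\}.
\]
Hence fewer than a quarter of the traces have $\sum_e\theta_{\tau,e}>L$.

Form an ensemble from $h$ independent copies of $T$. If a majority of them have
loss at most $\theta_{\tau,e}$ on an item, then so does their median, by (F2).
By Hoeffding's inequality this fails with probability at most
$e^{-h/8}\le1/(8n|\Sigma|)$. Taking a union bound over the items of each trace,
the expected fraction of traces with loss above $L$ is at most $1/4+1/8$. By
Markov's inequality the fraction is at most $1/2$ with probability at least
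$1/4$. We can check this, and we redraw until it holds.
\end{proof}

For the next two lemmas, fix tables $T^1,\ldots,T^K$ whose graphs lie among
$H_1,\ldots,H_G$. They are used only in the analysis. Put
\[
\Lambda_0(\tau):=\min_z\Lambda(\tau,T^z),
\]
and let $z(\tau)$ be the least minimizer. Call $\tau$ \emph{poor} at scale $L$
if $\Lambda_0(\tau)>L/64$.

Suppose $\cB$ is not a leaf. The \emph{random pin} of $\tau\in\cB$ is drawn as
follows. Choose $e=(i,b)$ with probability $\lambda_{\tau,e}/2$. Let $S_l$ be
the support of step $i$ in $H_l$, and read $x_l$, $y$, $f$, and $\lambda$ from
$\tau$. For every pin $\pi$ that uses these supports,
$\Pr[\pi\mid\tau]=\frac\lambda2\one[\tau\in\cB_\pi]$. Consequently, if $\tau$ is
uniform on $\cB$, then given its random pin $\pi$ it is uniform on $\cB_\pi$.

\begin{lemma}
\label{lem:pin}
Suppose $\val(\cB,L)\ge1/16$ and at most a $1/128$ fraction of $\cB$ is poor.
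If $\tau$ is uniform on $\cB$ and $\pi$ is its random pin, then
$I(\pi;z(\tau))\ge2^{-11}$.
\end{lemma}

\begin{proof}
The pin contains the address that each $T^z$ uses for the chosen item, as well
as $y$, $f$, and $\lambda$. Therefore
\[
\varphi(\pi,z):=\min\bigl\{1,\ \ell_{\tau,e}(T^z)/(L\lambda_{\tau,e})\bigr\}\in[0,1]
\]
depends only on $(\pi,z)$. Moreover,
\[
\E[\varphi(\pi,z)\mid\tau]=\frac12\sum_e\min\{\lambda_{\tau,e},\ell_{\tau,e}(T^z)/L\}.
\]
Since $\lambda\ge v$ and $v$ is optimal in \eqref{eq:game}, every fixed $z$
satisfies $\E\varphi(\pi,z)\ge1/32$. So $\varphi$ has mean at least $1/32$ under
the product of the laws of $\pi$ and $z(\tau)$. Under their joint law, since
$\sum_e\lambda_{\tau,e}=2$,
\[
\E\,\varphi(\pi,z(\tau))\le\E_\cB\min\{1,\Lambda_0(\tau)/(2L)\}
\le\frac1{128}+\frac1{128}=\frac1{64}.
\]
The two laws are at total variation distance at least $1/64$. Pinsker's
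inequality gives $I(\pi;z(\tau))\ge2/64^2$.
\end{proof}

\begin{lemma}
\label{lem:tree}
If at most a $1/512$ fraction of $\cB$ is poor, then at least a quarter of
$\cB$ has loss at most $L$ under some leaf ensemble of the tree of $(\cB,L)$.
\end{lemma}

\begin{proof}
Draw $\tau$ uniformly from $\cB$ and walk down the tree along fresh random pins
of $\tau$, until reaching a leaf or depth $d_*$. Identify a node with its
sequence of pins. Given that the walk visits a node, $\tau$ is uniform on that
node's batch.

Call a node \emph{bad} if more than a $1/128$ fraction of its batch is poor.
Conditioning on the first bad node visited shows that
$\Pr[\tau\text{ is poor}]\ge\frac1{128}\Pr[\text{a bad node is visited}]$. So a
bad node is visited with probability at most $1/4$.

Let $\rho$ be the probability of reaching depth $d_*$ without visiting a bad
node. Such a walk draws pins at $d_*$ nodes to which Lemma~\ref{lem:pin}
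applies. By the chain rule, summing over the nodes $\nu$ at which a pin is
drawn,
\[
\ln K\ge I(\text{all pins};z(\tau))
=\sum_\nu\Pr[\nu\text{ is visited}]\ I(\pi_\nu;z(\tau)\mid\nu\text{ is visited})
\ge2^{-11}d_*\rho .
\]
Thus $\rho\le1/4$, and the walk ends at a leaf with probability at least $1/2$.
Given the leaf, its ensemble has loss at most $L$ on $\tau$ with probability at
least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $JR$ trees, each of depth at most $d_*$ and with at most
$4N^{G+2}$ children per node. Each node takes expected time polynomial in $s$
and $N$. This proves the bounds on time, on $|\cL|$, and on $\Ent(M)$. The claim
about supports holds by construction.

Fix a plan $Z$ that is allowed in $\OPT_{K,G}$, and take the tables of
Lemma~\ref{lem:tables}. Then
\begin{equation}
\label{eq:benchmark}
\E_p\Lambda_0\le10\bigl(\ln K+\varepsilon+D_1(Z)\bigr)+1 .
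\end{equation}
Write $\Lambda_\cL(\tau):=\min_{T\in\cL}\Lambda(\tau,T)$, and let $\widehat\E$
and $\widehat\Pr$ refer to the sample.

Fix a scale $L$. Let $\beta_L$ be the fraction of the sample that is poor, and
let $\rho_L$ be the fraction that is never deleted at this scale. If
$\rho_L>512\beta_L$, then Lemma~\ref{lem:tree} applied in each of the $R$
rounds, so $\rho_L\le(3/4)^R\le N^{-2}$. In either case,
\[
\widehat\Pr[\Lambda_\cL>L]\le512\,\widehat\Pr[\Lambda_0>L/64]+N^{-2}.
\]
By (F3), $\Lambda_\cL\le1+\sum_{0\le j<J}2^j\one[\Lambda_\cL>2^j]$. Also
$\sum_{j\ge0}2^j\one[2^j<64\Lambda_0]\le128\Lambda_0$ and $2^J<2N^2$. Summing
over the scales gives
\begin{equation}
\label{eq:empirical}
\widehat\E\,\Lambda_\cL\le3+2^{16}\,\widehat\E\,\Lambda_0 .
\end{equation}

There are at most $N^N$ candidate graphs and at most $N^N$ tables on each. Hence
lists of at most $Q$ ensembles define at most $N^{2NhQ}$ functions
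$\Lambda_\cL$, all with values in $[0,N^2]$. Hoeffding's maximal inequality
yields
\[
\E\max_\cL\bigl(\E_p\Lambda_\cL-\widehat\E\,\Lambda_\cL\bigr)
\le N^2\sqrt{\frac{2NhQ\ln N}{2s}}\le1 .
\]
Together with \eqref{eq:empirical}, this shows that the returned list satisfies
$\E\,\E_p\Lambda_\cL\le4+2^{16}\E_p\Lambda_0$.

Finally, $M$ is a function of $\tau$, so
$p(\tau\mid M=m)=p(\tau)/\Pr[M=m]$ when $m=M(\tau)$. Also
$\bar r\ge\max_{T\in\cL}r_T/Q$. By \eqref{eq:variational} and
Lemma~\ref{lem:likelihood}, both $D_1(M)$ and $\KL(p\|\bar r)$ are at most
\[
\ln Q+\E_p\ln\frac{p(\tau)}{\max_{T\in\cL}r_T(\tau)}
\le2\ln Q+2\varepsilon+9+18\,\E_p\Lambda_\cL .
\]
Take expectations, substitute \eqref{eq:benchmark}, and take the infimum over
$Z$. Since $\ln Q=O(G\ln K\ln N)$, the theorem follows.
\end{proof}

\subsection{Formal Statement and Proof for the Computational Lower Bound}
\label{app:hard}

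We use the following result of \citet{zuckerman}, which derandomizes a theorem
of \citet{khot}. For some $\gamma\in(0,1)$, approximating the chromatic number
of a $\nu$-vertex graph within a factor $\nu/2^{(\log_2\nu)^{1-\gamma}}$ is
NP-hard under quasi-polynomial-time reductions.

\begin{theorem}
\label{thm:hard}
Consider instances with one candidate graph, of in-degree one, in which $g=p$
is uniform on an explicitly given list of traces. All plans use this graph.
\begin{enumerate}
\item[(a)] It is NP-hard to decide whether some plan with at most three values
has $D_1(Z)=0$.
\item[(b)] Let $c:=\gamma/2$. Suppose a randomized algorithm runs in time
$2^{(\log NK)^{O(1)}}$ on these instances and, whenever $\OPT_{K,1}=0$, outputs
with probability at least $2/3$ a plan $M$, given by its conditional
probabilities on the listed traces, such that
\[
\Ent(M)+D_1(M)\le(\ln K)(\ln N)^c .
\]
Then every problem in NP has a bounded-error randomized quasi-polynomial
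algorithm. This holds even if the algorithm is only required to work on lists
of at most $N$ traces.
\end{enumerate}
\end{theorem}

\begin{proof}
Given an undirected graph $(V,E)$ with $\nu\ge2$ vertices, choose a first
endpoint for each edge. The alphabet is $V\sqcup\{0,1\}$. The first step $A_1$ is
a uniform vertex. For each edge $e$ there is a step $B_e:=\one[A_1\in e]$,
supported by $A_1$. It is followed by $k:=3\lceil\log_2\nu\rceil$ steps
\[
C_{e,j}:=\one[A_1\text{ is the first endpoint of }e],\qquad j=1,\ldots,k,
\]
each supported by $B_e$. There is one trace $\tau_v$ for each vertex $v$, and
$\nu\le N\le\nu^{O(1)}$.

If $Z$ is the color of $A_1$ in a proper coloring, then $(Z,B_e)$ determines
$C_{e,j}$, so $D_1(Z)=0$. Conversely, suppose both endpoints of $e$ have positive
probability given $Z=z$. Then $C_{e,1}$ is nonconstant given $Z=z$ and $B_e=1$,
although $A_1$ determines it, so $D_1(Z)>0$. Thus a plan with $K$ values and
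$D_1(Z)=0$ exists exactly when $V$ is covered by $K$ independent sets. This
proves (a).

For (b), we first show that a plan with $\Ent(M)+D_1(M)\le\beta$, where
$0<\beta\le\ln\nu$, yields an independent set of size at least
$\nu e^{-6\beta}/6$. Let $r$ be any faithful reasoner. If $e=\{u,v\}$ is an edge,
then $\tau_u$ and $\tau_v$ both have $B_e=1$ and disagree on every $C_{e,j}$.
Hence $r(\tau_u)r(\tau_v)\le4^{-k}\le\nu^{-6}$, and
\[
U(r):=\{v:r(\tau_v)>\nu^{-3}\}
\]
is independent. Compute the projections $r^m$ of $p(\cdot\mid M=m)$. By the
equality case of \eqref{eq:variational},
\[
\E[-\ln r^M(\tau)]=D_1(M)+\Ent(\tau\mid M)\le2\ln\nu .
\]
By Markov's inequality, $A_1\in U(r^M)$ with probability at least $1/3$. By
Markov's inequality again, with probability at least $5/6$ the plan takes a
value of probability at least $e^{-6\beta}$. There are at most $e^{6\beta}$ such
values, and their sets $U(r^m)$ together cover at least $\nu/6$ vertices. One of
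these sets has the claimed size.

Now take a graph with $\nu_0$ vertices, for large $\nu_0$, and put
$K:=\lfloor2^{(\log_2\nu_0)^{1-\gamma}}\rfloor$. While more than $\sqrt{\nu_0}$
vertices remain, run the assumed algorithm $\nu_0$ times on the instance built
from the remaining induced subgraph. Give a new color to the largest independent
set obtained, or to a single vertex if none is obtained, and remove it. At the
end give each remaining vertex its own color. This always produces a proper
coloring in quasi-polynomial time.

If the chromatic number is at most $K$, then $\OPT_{K,1}=0$ in every round, and
we may take $\beta=O((\ln\nu_0)^{1-\gamma/2})=o(\ln\nu_0)$. With high
probability each round removes a $\nu_0^{-o(1)}$ fraction of the remaining
vertices, so at most $2\sqrt{\nu_0}$ colors are used. If the chromatic number
exceeds $K$, we still use at most $\nu_0$ colors. In both cases the
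approximation factor is at most $\nu_0/2^{(\log_2\nu_0)^{1-\gamma}}$, and
Zuckerman's theorem completes the proof.
\end{proof}

\subsection{Formal Statement and Proof for Quoted Steps}
\label{app:quote}

\begin{proposition}
\label{prop:quote}
Let $n\ge16$ and let all supports be empty. Let $Z$ be uniform on $\{-1,1\}$.
Given $Z$, let $A_1,\ldots,A_n\in\{-1,1\}$ be independent with mean
$n^{-1/4}Z$. Then $D_1(Z)=0$, but every $S\subseteq\{1,\ldots,n\}$ satisfies
\[
\Ent(A_S)+D_1(A_S)\ge\sqrt n/8-1 .
\]
\end{proposition}

\begin{proof}
The first claim is conditional independence. Given $Z$, each step takes each
value with probability at least $1/4$, so its entropy exceeds $1/2$. Thus
$\Ent(A_S)\ge|S|/2$, which suffices if $|S|>\sqrt n$.

Suppose $|S|\le\sqrt n$, and let $P_\pm$ be the laws of $A_S$ given $Z=\pm1$. By
the Cauchy--Schwarz inequality,
\[
\E\operatorname{Var}(Z\mid A_S)=\sum_x\frac{2P_+(x)P_-(x)}{P_+(x)+P_-(x)}
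\ge\Bigl(\sum_x\sqrt{P_+(x)P_-(x)}\Bigr)^2=(1-n^{-1/2})^{|S|}\ge\frac14 .
\]
For $i\notin S$, Pinsker's inequality gives
$I(A_i;Z\mid A_S)\ge\frac12n^{-1/2}\,\E\operatorname{Var}(Z\mid A_S)\ge1/(8\sqrt n)$.
By \eqref{eq:influence},
\[
D_1(A_S)\ge\frac{n-\sqrt n}{8\sqrt n}-\ln2\ge\frac{\sqrt n}8-1 . \qedhere
\]
\end{proof}

\end{document}
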